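# Influence of Recommender Systems on Users: A Short Proof of the Asymptotic ODE Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Lankireddy, Nair and Manjunath study a linear bandit recommender whose users drift towards the items they are shown. Their main theorem states that the joint state of the algorithm and the users converges almost surely to a connected internally chain recurrent set of an ordinary differential equation (ODE). We give a short, self-contained proof for any number of users. The least squares estimate is a function of running averages, so the strong law of large numbers removes the noise. A sign argument in the normal equations keeps the estimate bounded, and one differentiation produces the ODE. No theorem of stochastic approximation is invoked, and no stability assumption is made.

## 1 Introduction

### 1.1 Background and Motivation

A recommender that learns from its users may also change them. Lankireddy, Nair and Manjunath [1] model this feedback with three ingredients: a softmax policy, a regularized least squares learner, and preferences that move towards each recommended item. Their conclusions about consensus and filter bubbles are drawn from a deterministic ODE. The result that ties this ODE to the random system is [1, Theorem 4.1]. Its versions for one static user and for one evolving user are Theorems 2.4 and 3.1 there.

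### 1.2 Research objectives

Our aim is to prove that theorem with as little machinery as possible. The argument in [1] derives a recursion for the estimate, expands an inverse Gram matrix by a rank-one update formula, and splits off a bias term. It then checks the five hypotheses of a general theorem from Borkar [2]. We need none of these steps, because we never compute an increment of the estimate.

Our proof also supplies a bound that the original argument leaves out. The variance and boundedness estimates in [1] contain the norm of the inverse of the normalized Gram matrix. This norm is finite at each time, but the ODE method needs a bound that is uniform in time, and the regularizer alone gives only $O(t)$.

### 1.3 Literature Review

We know of no proof of the theorem other than the one in [1]. The later paper [3] applies stochastic approximation to a different model, in which arrival rates evolve. The ideas that we combine have the following origins.

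**Weighted least squares.** A weighted least squares fit is bounded independently of its positive weights, as shown by Dikin [4], Stewart [5] and Todd [6]. Our sign argument is a variant of Stewart's. Banerjee and Gopalan [7] study misspecified bandits by viewing the estimate as a weighted fit to the mean rewards of the arms, and we use the same viewpoint. In a related stochastic approximation analysis, Guo and Xu [8] keep the Gram matrices nonsingular by clipping the action probabilities. The policy of [1] is not clipped.

**Averages and limit sets.** Following empirical averages on a logarithmic time scale is standard in the study of fictitious play [9], and action frequencies serve as the state of a misspecified learner in [10]. Chain recurrence of limit sets under vanishing perturbations is due to Mischaikow, Smith and Thieme [11] and to Benaïm and Hirsch [12]. Lemma 2.2 is a special case of this theory, proved by the usual argument, and Lemma 2.1 is a classical strong law. Both are proved in full below.

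### 1.4 Outline

- Section 2 proves the two elementary lemmas.
- Section 3 describes the model and proves the theorem.
- Section 4, which the proof does not use, treats static users and the equilibria of the ODE.
- Section 5 concludes.

## 2 Method of Analysis

The first lemma deals with noise and the second with limit sets. We take for granted three textbook facts:

- An $L^2$-bounded martingale converges almost surely.
- Kronecker's lemma: if $0<m_t\uparrow\infty$ and $\sum_t d_t/m_t$ converges, then $\sum_{s\le t}d_s=o(m_t)$.
- Gronwall's inequality: if $e$ is continuous, $\ell\ge0$ and $e(u)\le A+\ell\int_0^u e$ on $[0,T]$, then $e(u)\le A\exp(\ell u)$ there.

**Lemma 2.1.** *Let $(\mathcal G_t)$ be a filtration. Let $D_t$ be $\mathcal G_{t+1}$-measurable, with $E[D_t\mid\mathcal G_t]=0$ and $E[D_t^2\mid\mathcal G_t]\le B$ for a constant $B$. Let $J_t\in\{0,1\}$ be $\mathcal G_t$-measurable, and put $m_t=1+\sum_{s\le t}J_s$. Then, almost surely, $m_t^{-1}\sum_{s\le t}J_sD_s$ is bounded, and it tends to $0$ if $m_t\to\infty$.*

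*Proof.* The martingale $\sum_{s\le t}J_sD_s/m_s$ has second moment at most $B\sum_{m\ge2}m^{-2}$, so it converges almost surely. If $m_t\to\infty$, apply Kronecker's lemma. Otherwise the sequence in question is eventually constant. ∎

Let $\varphi_u(y)$ be the solution of $\dot x=h(x)$ at time $u$, started from $y$. A set $L$ is *invariant* if $\varphi_u(y)\in L$ for all $y\in L$ and $u\in\mathbb R$. A compact invariant set $L$ is *internally chain transitive* if, for all $y,y'\in L$ and $\eta,T>0$, there are points $y=y_0,\dots,y_m=y'$ in $L$, with $m\ge1$, and times $u_j\ge T$ such that
$$\|\varphi_{u_j}(y_j)-y_{j+1}\|<\eta\qquad(0\le j<m).$$
Requiring this only for $y=y'$ gives the weaker notion of an *internally chain recurrent* set.

**Lemma 2.2.** *Let $h$ be a smooth vector field on an open subset $\Omega$ of a Euclidean space. Let $x(\tau)$, $\tau\ge1$, be a continuous, piecewise $C^1$ curve in a compact subset of $\Omega$, with $\dot x=h(x)+o(1)$ as $\tau\to\infty$. Then $x(\tau)$ approaches its set $L$ of limit points, and $L$ is nonempty, compact, connected, invariant and internally chain transitive.*

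*Proof.* The set $L$ is the decreasing intersection of the compact connected sets $\overline{x([\tau,\infty))}$. Hence it is nonempty, compact and connected, and $x(\tau)$ approaches it.

Multiply $h$ by a smooth cutoff that has compact support in $\Omega$ and equals $1$ near the closure of the curve. This changes nothing near $L$, and makes $h$ globally Lipschitz, say with constant $\ell$. For each $T>0$, Gronwall's inequality gives
$$\sup_{|u|\le T}\|x(\tau+u)-\varphi_u(x(\tau))\|\le Te^{\ell T}\sup_{s\ge\tau-T}\|\dot x(s)-h(x(s))\|\longrightarrow0.\tag{2.1}$$
Thus $x(\tau_j)\to y$ with $\tau_j\to\infty$ implies $x(\tau_j+u)\to\varphi_u(y)$. So $L$ is invariant.

Given $y,y'\in L$ and $\eta,T>0$, choose times $\tau_j$ with $\tau_{j+1}\ge\tau_j+T$ such that $x(\tau_j)$ tends to $y$ along odd $j$ and to $y'$ along even $j$. Put $\xi(\tau_j)=y$ or $y'$ accordingly. At all other times let $\xi(\tau)$ be a point of $L$ nearest to $x(\tau)$. Then $\xi-x\to0$. Since $\varphi_u$ is $e^{\ell|u|}$-Lipschitz, (2.1) yields
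$$\sup_{0\le u\le2T}\|\xi(\tau+u)-\varphi_u(\xi(\tau))\|\to0.$$
For a large odd $j$, cut $[\tau_j,\tau_{j+1}]$ into pieces with lengths in $[T,2T]$. The values of $\xi$ at their endpoints form the required chain. ∎

## 3 Model of Interaction and its Asymptotic ODE

We work directly with the most general model of [1]. The two single-user models are special cases of it.

### 3.1 Model Description

There are $K$ items, whose attributes $w_k$ are the columns of a matrix $W$ and span $\mathbb R^d$. There are $N$ users, whose attributes $v_n$ span $\mathbb R^p$. A user–item pair $i=(n,k)$ has context $c_i=v_n\otimes w_k$, so the contexts span $\mathbb R^{pd}$. Consequently
$$S(q)=\sum_i q^i c_ic_i^\top$$
is invertible whenever $q>0$, meaning that every entry of $q\in\mathbb R^{NK}$ is positive.

In round $t=1,2,\dots$, user $U_t$ is shown item $A_t$ and returns a reward $R_t$. We write $I_t=(U_t,A_t)$, let $\mathcal F_t$ be the history before round $t$, and use $[\cdot]$ for indicators.

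**Recommendation policy.** User $n$ arrives with probability $\lambda_n>0$. Given the algorithm state $\theta_t$ and a parameter $a>0$,
$$P(I_t=i\mid\mathcal F_t)=\mu_i(\theta_t),\qquad \mu_{nk}(\theta)=\lambda_n\pi_{nk}(\theta),\qquad \pi_{nk}(\theta)=\frac{\exp(a\,c_{nk}^\top\theta)}{\sum_j\exp(a\,c_{nj}^\top\theta)}.$$

**Rewards and user preferences.** The initial preferences $\psi_{n,1}\in\mathbb R^d$ are given, and
$$R_t=w_{A_t}^\top\psi_{U_t,t}+\epsilon_t,\qquad \psi_{n,t+1}=\psi_{n,t}+\beta_t[U_t=n](w_{A_t}-\psi_{n,t}).$$
The deterministic sensitivities $\beta_t\ge0$ satisfy $(t+1)\beta_t\to\rho<\infty$. Of the noise we require only $E[\epsilon_t\mid\mathcal F_t,I_t]=0$ and $E[\epsilon_t^2\mid\mathcal F_t,I_t]\le\sigma^2$. This covers the independent, finite-variance noise of [1].

**Learning algorithm.** For a regularization parameter $\zeta>0$, the least squares estimate of [1] is
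$$\theta_t=S(Q_t)^{-1}b_t,\qquad b_t=\frac1t\sum_{s<t}c_{I_s}R_s,\qquad Q_t^i=\frac1t\Big(\zeta+\sum_{s<t}[I_s=i]\Big).\tag{3.1}$$

### 3.2 Obtaining the Asymptotic ODE

Write $\psi=(\psi_n)_n$ and $\pi_n=(\pi_{nk})_k$. Define $F$ and $H=(H_n)_n$ by
$$F(\theta,\psi)=\sum_{n,k}\mu_{nk}(\theta)\,(w_k^\top\psi_n)\,c_{nk},\qquad H_n(\theta,\psi)=\lambda_n\big(W\pi_n(\theta)-\psi_n\big).$$
The asymptotic ODE is
$$\begin{aligned}
\dot\theta&=S(q)^{-1}\big(F(\theta,\psi)-S(\mu(\theta))\,\theta\big),\\
\dot q&=\mu(\theta)-q,\\
\dot\psi&=\rho H(\theta,\psi).
\end{aligned}\tag{3.2}$$
This is the ODE of [1, Theorem 4.1], with its matrix products written as sums. Its right side $h$ is smooth on $\Omega=\{(\theta,q,\psi):q>0\}$.

**Theorem 3.1.** *Almost surely, $x_t=(\theta_t,Q_t,\psi_t)$ converges to its limit set, which is a nonempty, compact, connected, invariant subset of $\Omega$ and is internally chain transitive for (3.2). In particular, $x_t$ converges to a connected internally chain recurrent set of (3.2).*

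*Proof.* We construct a curve that follows $x_t$ and satisfies the hypotheses of Lemma 2.2.

**Step 1 (Averaging).** As soon as $\beta_t\le1$, each preference update is a convex combination of the old preference and an item attribute. Before that time the preferences take only finitely many values. Hence $\psi_t$ is bounded by a deterministic constant.

Put $z_t=(b_t,Q_t,\psi_t)$ and $Y_t=(t+1)z_{t+1}-tz_t$. The three blocks of $Y_t$ are
$$c_{I_t}R_t,\qquad \big([I_t=i]\big)_i,\qquad \big(\psi_{n,t}+(t+1)\beta_t[U_t=n](w_{A_t}-\psi_{n,t})\big)_n.$$
Their conditional second moments are bounded by a constant, and
$$E[Y_t\mid\mathcal F_t]=g_t+o(1),\qquad g_t:=\big(F(\theta_t,\psi_t),\ \mu(\theta_t),\ \psi_t+\rho H(\theta_t,\psi_t)\big).$$
The sequence $g_t$ is bounded, because $\theta_t$ enters it only through probabilities. Apply Lemma 2.1, with $J_t=1$, to the coordinates of $Y_t-E[Y_t\mid\mathcal F_t]$. Since $tz_t=z_1+\sum_{s<t}Y_s$, we get, almost surely,
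$$z_t=\frac1t\sum_{s<t}g_s+o(1).\tag{3.3}$$

Apply the lemma again with $\mathcal G_t=\sigma(\mathcal F_t,I_t)$, $J_t=[I_t=i]$ and $D_t=\epsilon_t$. As $\psi_t$ is bounded, this shows that each regularized mean reward
$$r_t^i=\frac{\sum_{s<t}[I_s=i]R_s}{\zeta+\sum_{s<t}[I_s=i]}$$
is almost surely bounded in $t$. Fix a sample path on which these conclusions hold. The rest of the proof is deterministic.

**Step 2 (Boundedness).** Since $b_t=\sum_iQ_t^ir_t^ic_i$, equation (3.1) says that
$$\sum_iQ_t^i\,(c_i^\top\theta_t-r_t^i)\,c_i=0.\tag{3.4}$$
Suppose that $\theta_t$ is unbounded. Pass to a subsequence along which $\|\theta_t\|\to\infty$ and $\theta_t/\|\theta_t\|$ tends to a unit vector $\nu$. Multiplying (3.4) by $\nu^\top/\|\theta_t\|$ gives
$$\sum_iQ_t^i\,\big(c_i^\top\nu+o(1)\big)\,(c_i^\top\nu)=0.$$
The terms with $c_i^\top\nu=0$ vanish exactly. Every other term is eventually positive, however small its weight $Q_t^i$ is. There is at least one such term because the contexts span, which is a contradiction.

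Thus $\theta_t$ is bounded, and so there is $\delta>0$ with $\mu_i(\theta_t)\ge\delta$ for all $i$ and $t$.

**Step 3 (Differentiation).** For $\tau\ge1$ define
$$z(\tau)=(b,q,\psi)(\tau)=e^{-\tau}\int_1^{e^\tau}g_{\lfloor s\rfloor}\,ds,\qquad \theta(\tau)=S(q(\tau))^{-1}b(\tau).$$
The curve $z$ is bounded, and $q^i(\tau)\ge\delta/2$ by Step 2. So $x(\tau)=(\theta,q,\psi)(\tau)$ stays in a compact subset of $\Omega$. It is continuous and piecewise $C^1$.

Let $t=\lfloor e^\tau\rfloor$. By (3.3) and the boundedness of $g_t$, we have $z(\tau)-z_t\to0$. Since $S(q)^{-1}b$ is uniformly continuous near the closure of the curve $z$, also $x(\tau)-x_t\to0$.

When $e^\tau$ is not an integer, $\dot z=g_t-z$. By uniform continuity we may replace $x_t$ by $x(\tau)$ in $g_t$, which gives
$$\dot b=F-b+o(1),\qquad \dot q=\mu-q+o(1),\qquad \dot\psi=\rho H+o(1),$$
with $F,\mu,H$ evaluated at $x(\tau)$. Finally, differentiate $S(q)\theta=b$ and use the linearity of $S$:
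$$S(q)\dot\theta=\dot b-S(\dot q)\theta=(F-b)-\big(S(\mu)\theta-b\big)+o(1)=F-S(\mu)\theta+o(1).$$
As $S(q)^{-1}$ is bounded along the curve, $\dot x=h(x)+o(1)$. Lemma 2.2 therefore applies to $x(\tau)$. Because $x(\tau)-x_{\lfloor e^\tau\rfloor}\to0$, the sequence $x_t$ has the same limit set and converges to it. ∎

This proves [1, Theorem 4.1]. Taking $N=p=1$ and $v_1=1$ gives [1, Theorem 3.1]. Taking also $\beta_t=0$, and dropping the constant coordinate $\psi$, gives [1, Theorem 2.4].

## 4 Long term behavior

We now relate the theorem to the long term analysis in [1].

### 4.1 Learning static preferences

Convergence to a static preference is argued in [1] for square $W$, using a Lyapunov function. The normal equations give it for every $W$ of rank $d$.

**Corollary 4.1.** *If $N=p=1$, $v_1=1$ and $\beta_t=0$, then $(\theta_t,Q_t)\to(\psi,\pi(\psi))$ almost surely.*

*Proof.* By Theorem 3.1, $S(Q_t)^{-1}$ is bounded and each item is shown infinitely often. Lemma 2.1 then gives $r_t^k\to w_k^\top\psi$. By (3.4),
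$$\theta_t-\psi=S(Q_t)^{-1}\sum_kQ_t^k\,(r_t^k-w_k^\top\psi)\,w_k\to0.$$
The limit of $Q_t$ follows from (3.3). ∎

### 4.2 Equilibria of the asymptotic ODE

The next statement collects descriptions of equilibria from [1, Theorems 3.3(1), 4.2 and 4.3]. Let $\Theta$ be the $d\times p$ matrix whose stacked columns form $\theta$, so that $c_{nk}^\top\theta=w_k^\top\Theta v_n$. Put
$$f(y)=\frac{\sum_k e^{a w_k^\top y}\,w_k}{\sum_k e^{a w_k^\top y}}.$$

**Proposition 4.2.** *Let $\rho>0$.*

1. *The map $f$ has a fixed point, which is unique if $a<2/\|W\|^2$.*
2. *If every $\Theta v_n$ is a fixed point of $f$, then $(\theta,\mu(\theta),(\Theta v_n)_n)$ is an equilibrium. If $N=p$, every equilibrium has this form.*
3. *If all $v_n$ lie on a hyperplane $\alpha^\top v=1$, there is such an equilibrium in which all users have the same preference.*

*Proof.* **Part 1.** The map $f$ sends the convex hull of the $w_k$ into itself, so Brouwer's theorem gives a fixed point. Its Jacobian is $a$ times the covariance matrix of the item attribute under the softmax law. In any unit direction the attributes lie in an interval of length at most $\sqrt2\|W\|$, so the variance is at most $\|W\|^2/2$. Hence $f$ is a contraction when $a<2/\|W\|^2$.

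**Part 2.** Since $W\pi_n(\theta)=f(\Theta v_n)$, the equilibrium equations are $q=\mu(\theta)$, $\psi_n=f(\Theta v_n)$ and
$$\sum_n\lambda_n\,v_n\otimes\big(W\operatorname{diag}(\pi_n(\theta))W^\top(\psi_n-\Theta v_n)\big)=0.$$
The stated points satisfy them. If $N=p$, the $v_n$ are linearly independent, so each summand vanishes. Positive definiteness of $W\operatorname{diag}(\pi_n)W^\top$ then gives $\psi_n=\Theta v_n$.

**Part 3.** Take $\Theta=y\alpha^\top$, where $f(y)=y$. ∎

Equilibria need not be stable, contrary to the last assertion of [1, Theorem 3.2]. Take $N=p=d=1$, $v_1=1$ and $W=[\,1\ \ {-1}\,]$. On the invariant set $q^1+q^2=1$, equation (3.2) gives
$$\dot\theta=\psi-\theta,\qquad \dot\psi=\rho\,(\tanh(a\theta)-\psi).$$
The Jacobian at the origin has determinant $\rho(1-a)$, so this equilibrium is a saddle when $a>1$ and $\rho>0$. Theorem 3.1 does not depend on that stability assertion.

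## 5 Concluding Remarks

The proof rests on two features of the model. The estimate affects the data only through probabilities, so the noise can be averaged out before anything is known about the size of the estimate. There are also only finitely many contexts, so the signs in the normal equations bound the estimate before anything is known about how often each item is shown. Persistent exploration then follows from boundedness. Extending the argument to infinitely many contexts would require a replacement for this second feature.
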